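# Recurrence and a Poisson Invariance Principle for the Visits of the Spatial Median to the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the spatial median of a growing i.i.d. sample lands on an observation, leaving its estimating equation without a solution. The density is assumed positive and Hölder continuous at the population median. Almost surely, this happens finitely often in dimension three or more and infinitely often in the plane. In the plane we prove an almost sure Poisson invariance principle for these visits. It yields normal, gamma and Poisson–Dirichlet limits and laws of the iterated logarithm, with explicit constants. The results extend to smooth gauges of positive curvature, and so to geometric quantiles.

*Key words and phrases.* Estimating equation, invariance principle, law of the iterated logarithm, M-estimator, planar random walk, spatial median.

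## 1. Introduction

The general theory of M-estimators with discontinuous scores goes back to Huber [10], who required the estimating equation to hold only approximately. He and Wang [8] proved the law of the iterated logarithm (LIL) and an almost sure expansion for such approximate solutions. Sharper remainders were found by He and Shao [7] and, for the planar spatial median, by Arcones [1]. One example in [8] is the minimum $L_p$ distance estimator in $\mathbb R^m$. For $p=1$ this is the spatial median, and it meets the conditions of [8] in one way when $m\ge3$ and in another when $m\le2$.

It is natural to ask whether the allowance for approximate solutions is needed in the long run. Along a typical sample sequence, does the equation eventually have an exact root? For the spatial median with $m\geq 2$, a root fails to exist just when the estimator is one of the observations.

That event has been studied for a fixed sample size. It is the singular case of Weiszfeld's algorithm (Kuhn [14], Vardi and Zhang [16]), and it must be allowed for when spatial signs are centered at the median (Dürre, Vogel and Tyler [5]). The closest result to ours is due to Drezner and Simchi-Levi [4], who found that its probability is about $1/n$ for $n$ uniform points in a disc; see also Kalczynski and Drezner [11]. We know of no earlier work on these events along the sequence of samples. The divergence of $\sum1/n$ does not decide whether they recur, because they come in rare, large clusters.

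We show that, under a local condition on the density, $(p,m)=(1,2)$ is the only case with $p\ge1$ in which the equation fails infinitely often, and we describe the failures in that case. The $i$th observation is visited by the estimator at some time with probability asymptotic to $\kappa/(i\log i)$, where $\kappa$ is explicit. The visited observations, together with their numbers of visits, can be matched almost surely with the points of a marked Poisson process. The exponential law within one cluster is a version, with small drift, of the law of Kallianpur and Robbins [12] and Erdős and Taylor [6] for planar random walks. The additional difficulty is that each observation has its own walk, and all these walks are built from the same data.

Section 2 contains the main theorems and their proofs. In §3 we derive the limit laws for the number of visited observations and the number of failures, and compute the constants in examples.

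## 2. Main results

Let $x,x_1,x_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^m$, $m\ge2$, and let $\mathcal F_n=\sigma(x_1,\dots,x_n)$. We write $|\cdot|$ for the Euclidean norm, $\log_k$ for the $k$-fold iterated logarithm, and $\log^kn$ for $(\log n)^k$. Define

$$\theta_n=\arg\min_\theta\sum_{i=1}^n\rho(x_i-\theta),\qquad \theta_0=\arg\min_\theta E[\rho(x-\theta)-\rho(x)].$$

Our conditions are the following.

**(C1)** $\rho(x)=\max_{v\in K}v'x$, where $K$ is a convex body with the origin in its interior and with a $C^\infty$ boundary of positive Gaussian curvature.

**(C2)** $f(\theta_0)>0$, and $f(y)=f(\theta_0)+O(|y-\theta_0|^\eta)$ as $y\to\theta_0$ for some $\eta>0$.

The unit ball $K$ gives the spatial median. No moment or symmetry condition is imposed.

Under (C1), $\rho$ is smooth off the origin and has subdifferential $K$ at the origin. Its gradient maps the unit sphere diffeomorphically onto $\partial K$, and its Hessian at $x$ is positive semidefinite with kernel $\mathbb Rx$. Thus $\rho$ is strictly convex on every line missing the origin. It follows that $\theta_0$ is unique, and that $\theta_n$ is almost surely unique for $n\ge3$. Only such $n$ are considered.

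Let $\psi(x,\theta)=\nabla\rho(x-\theta)$, with $\psi(\theta,\theta)=0$, and put

$$S_n(\theta)=\sum_{i=1}^n\psi(x_i,\theta),\qquad \lambda(\theta)=E\psi(x,\theta),\qquad B=-K.$$

The subdifferential of the sample criterion at $y$ is $-S_n(y)-K$ if $y$ is an observation, and $\{-S_n(y)\}$ otherwise. Hence, as in [14], for $i\le n$,

$$\theta_n=x_i\iff S_n(x_i)\in B. \tag{2.1}$$

We then say that $x_i$ is *visited* at time $n$. Any root of $S_n$ is a minimizer. Moreover $P\{S_n(x_i)=0\}=0$, because $\psi(x,y)$ has no atoms. So, almost surely, *the equation $S_n(\theta)=0$ has no solution if and only if some observation is visited at time $n$.*

The matrices $\Lambda=-E\nabla^2\rho(x-\theta_0)$ and $\Sigma=\operatorname{Cov}\psi(x,\theta_0)$ are negative definite and positive definite, respectively. Let $V=\Lambda^{-1}\Sigma\Lambda^{-1}$ and

$$a=\frac{\operatorname{vol}(K)f(\theta_0)}{|\det\Lambda|}.$$

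**Theorem 2.1.** *Under (C1) and (C2), there is an $\epsilon>0$ such that*

$$P\{\theta_n\in\{x_1,\dots,x_n\}\}=a\,n^{1-m}(1+O(n^{-\epsilon})).$$

*Almost surely, the number of $n$ for which $S_n(\theta)=0$ has no solution is finite if $m\ge3$ and infinite if $m=2$.*

For $p>1$ the $L_p$ criterion is differentiable, and for $p=m=1$ the signs about the usual median of distinct observations sum to zero. Theorem 2.1 therefore has the following consequence.

**Corollary 2.1.** *Let $p\ge1$ and $m\ge1$. Suppose the observations have a density, which satisfies (C2) if $p=1$ and $m\ge2$. The estimating equation of the minimum $L_p$ distance estimator is almost surely solvable for all large $n$, unless $(p,m)=(1,2)$. In that case it is almost surely unsolvable for infinitely many $n$.*

For $m=2$ define

$$g=\frac{\operatorname{vol}(K)}{2\pi\sqrt{\det\Sigma}},\qquad \kappa=\frac ag=2\pi f(\theta_0)\sqrt{\det V}.$$

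Thus $\kappa$ is $f(\theta_0)$ times the area of the ellipse $\{v:v'V^{-1}v\le2\}$. For the spatial median, the coordinate half-widths of this ellipse are the upper limits of $\sqrt{n/\log_2n}\,(\theta_n-\theta_0)$ found in [8].

Let $L_i$ be the total number of visits to $x_i$, and let $i_1<i_2<\cdots$ be the indices with $L_i>0$.

**Theorem 2.2.** *Let $m=2$ and assume (C1) and (C2). Then*

$$P\{L_i>0\}\sim\frac{\kappa}{i\log i}.$$

*Almost surely, every $L_i$ is finite, infinitely many are positive, and for all large $i$ no visit to $x_i$ occurs after time $i\log^2i$.*

*On an enlarged probability space there are a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$, i.i.d. standard exponential variables $\xi_1,\xi_2,\dots$ independent of that process, and a random integer $J$, such that with $s_j=\exp(\Gamma_j/\kappa)$,*

$$\log i_{j+J}=s_j+O(s_j^{1/2}),\qquad L_{i_{j+J}}=g\,s_j\xi_j+O(s_j^{3/4})\qquad\text{a.s. as }j\to\infty. \tag{2.2}$$

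From now on we take $\theta_0=0$. Positive constants $c,C$, and the constants in nonrandom $O(\cdot)$ terms, depend only on $f$ and $K$ and may change at each occurrence.

Theorem 2.2 rests on the next lemma. For large $i$ put

$$\ell_i=\log_2i,\qquad \varepsilon_i=\frac{\ell_i}{i\log^2i},\qquad A_i=\Big\{y:\frac1{\log i}\le\sqrt i\,|y|\le\ell_i\Big\}.$$

Let $\tilde L_i$ be the number of visits to $x_i$ up to time $i\log^2i$ if $x_i\in A_i$, and let $\tilde L_i=0$ otherwise.

**Lemma 2.1.** *Under the conditions of Theorem 2.2, the following hold for all large $i$.*

(i) $E(L_i-\tilde L_i)\le C\varepsilon_i$.

(ii) *For $0\le M\le i/\log^6i$ and $t\ge0$,*
$$E\Big|P\{\tilde L_i>tg\log i\mid\mathcal F_M\}-\frac{\kappa e^{-t}}{i\log i}\Big|\le C\varepsilon_i.$$

(iii) *For $i<j\le i^2$,*
$$P\{\tilde L_i>0,\ \tilde L_j>0\}\le \frac{C\ell_j^6}{ij\log^2j}.$$

The remainder of this section is devoted to the proofs. Two classical estimates will be used.

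**Hoeffding Inequality** ([9]). *If $X_1,\dots,X_n$ are independent vectors in $\mathbb R^m$ with $|X_i|\le b$, then*
$$P\Big\{\Big|\sum_{i}(X_i-EX_i)\Big|\ge t\Big\}\le2m\exp\big(-t^2/(2mnb^2)\big).$$

**Decay of Surface Measures** ([15, Chapter VIII]). *If $\omega$ has a smooth density with respect to surface measure on a compact smooth hypersurface of $\mathbb R^m$ with nonvanishing Gaussian curvature, then $|\hat\omega(t)|=O(|t|^{-(m-1)/2})$.*

We begin with the regularity of $\lambda$ and of $\Sigma_y=\operatorname{Cov}\psi(x,y)$. By homogeneity, $|\psi(x,y)-\psi(x,0)|\le C|y|/|x|$ and

$$|\psi(x,y)-\psi(x,0)+\nabla^2\rho(x)y|\le C\min\Big(\frac{|y|}{|x|},\frac{|y|^2}{|x|^2}\Big)\le C\frac{|y|^{3/2}}{|x|^{3/2}}.$$

Since $E|x|^{-3/2}<\infty$, $\lambda(0)=0$ and $\psi$ is bounded,

$$E|\psi(x,y)-\psi(x,0)|\le C|y|,\qquad|\lambda(y)-\Lambda y|\le C|y|^{3/2},\qquad\|\Sigma_y-\Sigma\|\le C|y|. \tag{2.3}$$

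By convexity, $-e'\lambda(te)$ is nondecreasing in $t$ for each unit vector $e$. Therefore $|\lambda(y)|\ge c\min(|y|,1)$ for all $y$.

Fix $r\in(0,1/2)$ so small that $f(0)/2\le f(y)\le2f(0)$ and $\Sigma_y\ge\Sigma/2$ for $|y|\le2r$. Let $\varphi(\cdot\,;A)$ be the centered normal density with covariance $A$, and put

$$q_n(y,w)=P\{w+S_n(y)\in B\}.$$

**Lemma 2.2.** *For $|y|\le r$, $w\in\mathbb R^m$ and $n\ge1$,*

$$\big|q_n(y,w)-\operatorname{vol}(K)\,\varphi(w+n\lambda(y);n\Sigma_y)\big|\le Cn^{-(m+1)/2}, \tag{2.4}$$

$$q_n(y,w)\le Cn^{-m/2}\exp\big(-c|w+n\lambda(y)|^2/n\big). \tag{2.5}$$

*Proof.* Let $\omega$ be the image under $\nabla\rho$ of the uniform law on the unit sphere. By the decay estimate, $|\hat\omega|^5$ is integrable. Since $\omega$ charges no hyperplane, we also have $\sup_{|t|\ge t_0}|\hat\omega(t)|<1$ for each $t_0>0$.

As $f\ge f(0)/2$ on the ball of radius $r$ about $y$, the law of $\psi(x,y)$ can be written $\delta\omega+(1-\delta)\omega_y$. Here $\omega_y$ is a probability measure and $\delta\in(0,1)$ does not depend on $y$. Let $\chi_y$ be the characteristic function of $\psi(x,y)$.

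Expand the $n$-fold convolution binomially, for $n\ge5$. The terms with fewer than five factors $\omega$ have total mass at most $Ce^{-cn}$. The other terms together have a density $p_n$, with

$$|\hat p_n-\chi_y^n|\le Ce^{-cn},\qquad|\hat p_n|\le n^5|\hat\omega|^5(1-\delta+\delta|\hat\omega|)^{n-5}.$$

Hence $\int_{|t|\ge t_0}|\hat p_n|\le Ce^{-cn}$. For a small fixed $t_0$ and $|t|\le t_0$, Taylor's formula gives, uniformly in $y$,

$$\big|\chi_y(t)^n-\exp\big(\mathrm in\,t'\lambda(y)-nt'\Sigma_yt/2\big)\big|\le Cn|t|^3e^{-cn|t|^2}.$$

Fourier inversion now yields $|p_n(v)-\varphi(v-n\lambda(y);n\Sigma_y)|\le Cn^{-(m+1)/2}$ for all $v$. This normal density has gradient $O(n^{-(m+1)/2})$, so integration over $B-w$ proves (2.4).

In particular $\sup_wq_n(y,w)\le Cn^{-m/2}$. Split $S_n(y)$ into two halves. If $w+S_n(y)\in B$, one half differs from its mean by at least $(|w+n\lambda(y)|-C)/2$. Apply Hoeffding's inequality to that half and, conditionally on it, the bound $Cn^{-m/2}$ to the other. This proves (2.5). ∎

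For $|y|>r$, Hoeffding's inequality gives $q_n(y,0)\le Ce^{-cn}$. Together with (2.5), this shows that for $t\ge0$,

$$\int_{|y|>t}f(y)q_{n-1}(y,0)\,dy\le Cn^{-m}e^{-cnt^2}+Ce^{-cn}. \tag{2.6}$$

**Lemma 2.3.** *There is an $\epsilon>0$ such that, for $0\le M<i\le n$ with $M\le n/2$,*

$$E\big|P\{\theta_n=x_i\mid\mathcal F_M\}-an^{-m}\big|\le Cn^{-m}\big(\sqrt{M/n}\,\log^mn+n^{-\epsilon}\big).$$

*Proof.* We may assume that $n$ is large. Put $n'=n-M-1$. By (2.1),

$$P\{\theta_n=x_i\mid\mathcal F_M\}=\int f(y)\,q_{n'}(y,S_M(y))\,dy.$$

The integrand has expectation $f(y)q_{n-1}(y,0)$. By (2.6), the region $|y|>n^{-1/2}\log n$ contributes at most $Ce^{-c\log^2n}$ in mean.

For the remaining $y$, (2.4) gives

$$n^{m/2}q_{n'}(y,S_M(y))=\operatorname{vol}(K)\,\varphi\Big(\frac{S_M(y)+n'\lambda(y)}{\sqrt n};\frac{n'}n\Sigma_y\Big)+O(n^{-1/2}).$$

The function $\varphi(v;A)$ is Lipschitz in $(v,A)$ when $A$ ranges over a compact set of positive definite matrices. By (2.3),

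$$E|S_M(y)+n'\lambda(y)-n\Lambda y|\le C(\sqrt M+1+n|y|^{3/2}),\qquad\Big\|\frac{n'}n\Sigma_y-\Sigma\Big\|\le C\Big(\frac{M+1}n+|y|\Big).$$

Using (C2), and taking $0<2\epsilon<\min(1/4,\eta/2)$, we obtain

$$E\big|n^{m/2}f(y)q_{n'}(y,S_M(y))-\operatorname{vol}(K)f(0)\varphi(\sqrt n\Lambda y;\Sigma)\big|\le C\big(\sqrt{M/n}+n^{-2\epsilon}\big).$$

Integrate over $|y|\le n^{-1/2}\log n$, a set of volume $Cn^{-m/2}\log^mn$. The integral of $\varphi(\sqrt n\Lambda y;\Sigma)$ over this set is $n^{-m/2}/|\det\Lambda|+O(e^{-c\log^2n})$, and the lemma follows. ∎

*Proof of Theorem 2.1.* Take $M=0$ in Lemma 2.3 and sum over $i\le n$. This gives the probability estimate. For $m\ge3$ the Borel–Cantelli lemma applies. The assertion for $m=2$ is contained in Theorem 2.2, proved below. ∎

In the rest of the paper $m=2$. For $0<|y|\le r$, $w\in\mathbb R^2$ and an integer $n_0\ge0$, put

$$h=h(y)=2g\log\frac1{|y|},\qquad H=1+\log^+\frac1{|y|^2(1+n_0+|w|^2)}.$$

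**Lemma 2.4.** *If $r$ is small enough, the following hold uniformly.*

(i) $\sum_{n\ge n_0}q_n(y,w)\le CH$.

(ii) *If $w\in B$, the count $L=\#\{n\ge0:w+S_n(y)\in B\}$ satisfies $EL=h+O(1)$.*

(iii) *For each fixed $R$, $P\{|w+S_n(y)|\le R\text{ for some }n\ge n_0\}\le C_RH/h$.*

(iv) *If $w\in B$, then $P\{L>th\}=e^{-t}+O(1/h)$ for all $t\ge0$.*

*Proof.* (i) Let $v=|w|$ and $b=|\lambda(y)|$, so that $c|y|\le b\le C|y|$. The term $n=0$ is at most 1. By (2.5), the other terms are at most $Cn^{-1}\exp(-c(v-nb)^2/n)$.

If $vb\le1$, then $(v-nb)^2/n\ge v^2/n+nb^2-2$. The terms with $n\le v^2$ or $n\ge b^{-2}$ then sum to $O(1)$. Each remaining term is at most $C/n$, and these sum to at most $CH$.

If $vb>1$, put $u=v/b$. Then $(v-nb)^2/n\ge u/n+n/u-2$, and the whole sum is $O(1)$.

(ii) For $1\le n\le|y|^{-2}$, (2.3) and (2.4) give

$$q_n(y,w)=\frac gn\big(1+O(|y|+n^{-1/2}+n|y|^2)\big).$$

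These terms sum to $h+O(1)$, and the others sum to $O(1)$ by (i). We now decrease $r$ so that $EL\ge h/2\ge2$ always holds.

(iii) By (ii) and the strong Markov property, the sum in (i) is at least $h/2$ times the probability that $w+S_n(y)\in B$ for some $n\ge n_0$. Cover the disc of radius $R$ by finitely many translates of $B$. A bounded shift of $w$ changes $H$ by a bounded factor, so (iii) follows.

(iv) Apply (ii) at the $(j+1)$st time the walk is in $B$. This gives $h_j:=E(L-j\mid L>j)=h+O(1)$, uniformly in $j\ge0$. The quantities $\mu_j=E(L-j)^+=h_jP\{L>j\}$ satisfy

$$\mu_{j+1}=\mu_j-P\{L>j\}=\mu_j(1-1/h_j).$$

Consequently

$$P\{L>j\}=\frac{h_0}{h_j}\prod_{l<j}\Big(1-\frac1{h_l}\Big)=(1+O(1/h))\exp\Big(-\frac jh(1+O(1/h))\Big).$$

Take $j=\lfloor th\rfloor$. ∎

*Proof of Lemma 2.1.* We shall use repeatedly that

$$P\{x_i\in A_i\}\le C\ell_i^2/i,\qquad h(y)=g\log i+O(\ell_i)\quad(y\in A_i). \tag{2.7}$$

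(i) By Lemma 2.3, the expected number of visits to $x_i$ after time $i\log^2i$ is at most $C/(i\log^2i)$. Next, $E(L_i\mid x_i=y)=\sum_{n\ge i}q_{n-1}(y,0)$. By (2.6), the region $\sqrt i|y|>\ell_i$ contributes at most $Ci^{-1}e^{-c\ell_i^2}$ to $EL_i$. By Lemma 2.4(i), the region $\sqrt i|y|<1/\log i$ contributes at most

$$C\int_{\sqrt i|y|<1/\log i}\Big(1+\log\frac1{i|y|^2}\Big)dy\le C\varepsilon_i.$$

These three bounds prove (i).

(ii) Let $L_i^*=L_i1\{x_i\in A_i\}$, so that $\tilde L_i\le L_i^*\le L_i$. Summing Lemma 2.3 over $n\ge i$ and using (i), we get

$$E\big|E(L_i^*\mid\mathcal F_M)-a/i\big|\le\frac C{i\log i}. \tag{2.8}$$

Let $\tau\ge i>M$ be the time of the first visit to $x_i$. On $\{L_i^*>0\}=\{\tau<\infty,\ x_i\in A_i\}$, the conditional law of $L_i^*$ given $\mathcal F_\tau$ is that of $L$ in Lemma 2.4, with $y=x_i$ and $w=S_\tau(x_i)$. Write $P_i=P\{L_i^*>0\mid\mathcal F_M\}$. By (2.7) and Lemma 2.4(ii), (iv),

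$$E(L_i^*\mid\mathcal F_M)=(g\log i+O(\ell_i))P_i,$$

$$P\{L_i^*>tg\log i\mid\mathcal F_M\}=\big(e^{-t}+O(\ell_i/\log i)\big)P_i,$$

with nonrandom bounds on the $O$ terms. The first relation and (2.8) give $E|P_i-\kappa/(i\log i)|\le C\varepsilon_i$. The second then gives (ii) for $L_i^*$. Finally $P\{L_i^*\ne\tilde L_i\}\le C\varepsilon_i$ by (i).

(iii) Put $\ell=\ell_j$ and note that $\log i\le\log j\le2\log i$. We have

$$P\Big\{x_i\in A_i,\ |x_j-x_i|\le\frac1{\sqrt j\log j}\Big\}\le\frac{C\ell^2}{ij\log^2j},\qquad P\{x_i\in A_i,\ x_j\in A_j\}\le\frac{C\ell^4}{ij}.$$

It therefore suffices to condition on $x_i=y\in A_i$ and $x_j=z\in A_j$, where $|y-z|>1/(\sqrt j\log j)$, and to bound the conditional probability by $C(\ell/\log j)^2$.

Keep $y$ and $z$ fixed, and replace $x_i,x_j$ in the sums by independent copies of $x$. This changes every sum by a bounded amount and makes $(S_n(y),S_n(z))$ a random walk. For a suitable constant $R$, let

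$$\tau_y=\inf\{n\ge i:|S_n(y)|\le R\},\qquad\tau_z=\inf\{n\ge j:|S_n(z)|\le R\}.$$

By (2.1), we need only show that

$$P\{\tau_y\le i\log^2i,\ \tau_z\le j\log^2j\}\le C(\ell/\log j)^2. \tag{2.9}$$

Lemma 2.4(iii) gives

$$P\{\tau_y<\infty\}+P\{\tau_z<\infty\}\le C\ell/\log j. \tag{2.10}$$

Suppose first that $j>2i\log^2i$. The event $\{\tau_y\le i\log^2i\}$ is determined by time $\lfloor j/2\rfloor$. Given the walk up to that time, Lemma 2.4(iii) with $n_0\ge j/2$ bounds the probability of $\{\tau_z<\infty\}$ by $C\ell/\log j$. With (2.10), this proves (2.9).

Suppose now that $j\le2i\log^2i$. Then $|y|+|z|\le Cj^{-1/2}\log^2j$, so (2.3) gives

$$|\lambda(y)-\lambda(z)|\ge c|y-z|-Cj^{-3/4}\log^3j\ge\frac c{\sqrt j\log j}.$$

For $n\ge i$, the mean of $S_n(y)-S_n(z)$ thus has norm at least $c\sqrt j/\log^3j$. By (2.3) and the boundedness of $\psi$, each increment of this difference has second moment at most $Cj^{-1/2}\log^2j$. Kolmogorov's maximal inequality shows that, outside an event of probability $Cj^{-1/2}\log^{10}j$,

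$$|S_n(y)-S_n(z)|\ge c\sqrt j/\log^3j\qquad(i\le n\le j\log^2j).$$

Outside that event, on the event in (2.9), one of the walks is at distance at least $\sqrt j/\log^4j$ from the origin at time $\min(\tau_y,\tau_z)$, and it later enters the disc of radius $R$. Both $|y|$ and $|z|$ are at least $1/(\sqrt j\log j)$, so $H\le C\ell$ for such a starting point. By the strong Markov property and Lemma 2.4(iii), the later entry has conditional probability at most $C\ell/\log j$. Combining this with (2.10) proves (2.9). ∎

*Proof of Theorem 2.2.* Lemma 2.1(i) and (ii), with $M=t=0$, give

$$P\{L_i>0\}=\frac\kappa{i\log i}+O(\varepsilon_i). \tag{2.11}$$

Lemma 2.3 gives $EL_i<\infty$. Since $\sum\varepsilon_i<\infty$, almost surely $L_i=\tilde L_i$ for all large $i$. This proves the assertion about the times of the visits.

We next group the indices into blocks. For $k\ge k_0$, with $k_0$ large, let $M_k=\lfloor e^{k^2}\rfloor$ and

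$$I_k=\{i\in(M_k,M_{k+1}]:\ M_k\le i/\log^6i,\ \ i\log^2i\le M_{k+1}\}.$$

The indices of $(M_k,M_{k+1}]$ outside $I_k$ lie in two intervals, each with endpoints in ratio at most $k^C$. Their contribution to $\sum1/(i\log i)$ is therefore $O(k^{-2}\log k)$. By (2.11), almost surely only finitely many of these omitted indices, over all $k$, have $L_i>0$. Also

$$\sum_{i\in I_k}\frac1{i\log i}=\frac2k+O(k^{-2}\log k),\qquad\sum_{i\in I_k}\varepsilon_i=O(k^{-3}\log k). \tag{2.12}$$

Define the $\mathcal F_{M_{k+1}}$-measurable variables

$$\nu_k=\#\{i\in I_k:\tilde L_i>0\},\qquad Y_k=\sum_{i\in I_k}\frac{\tilde L_i}{g\log i}.$$

Since $\sum_{i\in I_k}1/i\le Ck$, Lemma 2.1(iii) gives $E\nu_k(\nu_k-1)\le Ck^{-2}\log^6k$. In particular $\nu_k\le1$ for all large $k$, almost surely. For $t\ge0$, the variables $1\{Y_k>t\}$ and $\sum_{i\in I_k}1\{\tilde L_i>tg\log i\}$ differ by at most $\nu_k(\nu_k-1)$. Lemma 2.1(ii) and (2.12) now yield

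$$\sup_{t\ge0}E\big|P\{Y_k>t\mid\mathcal F_{M_k}\}-2\kappa e^{-t}/k\big|\le Ck^{-2}\log^6k. \tag{2.13}$$

Consider a marked process $(s_j,\xi_j)$ with the law described in the theorem. The $s_j$ form a Poisson process of intensity $\kappa\,ds/s$ on $(1,\infty)$. The variables

$$Y_k'=\sum_j\xi_j1\{k^2<s_j\le(k+1)^2\}$$

are independent. The sum defining $Y_k'$ has two or more nonzero terms with probability $O(k^{-2})$, and

$$P\{Y_k'>t\}=2\kappa e^{-t}/k+O(k^{-2})\quad\text{uniformly in }t\ge0. \tag{2.14}$$

Let $\pi_k(t)=\lceil\sqrt k\min(t,\log k)\rceil$ and $Z_k=\pi_k(Y_k)$. Let $P_k$ be the conditional law of $Z_k$ given $\mathcal F_{M_k}$, and let $Q_k$ be the law of $\pi_k(Y_k')$. The function $\pi_k$ has $O(\sqrt k\log k)$ level sets in $[0,\infty)$, each of the form $\{0\}$, $(t_1,t_2]$ or $(t_1,\infty)$. By (2.13) and (2.14),

$$E\|P_k-Q_k\|_{TV}\le Ck^{-3/2}\log^7k. \tag{2.15}$$

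We couple the blocks successively, in the manner of Berkes and Philipp [2]. Let $U_k$ be i.i.d. uniform variables independent of the sample, and let $\mathcal G_k$ be generated by $\mathcal F_{M_k}$ and the $U_l$ with $l<k$. Using $U_k$, set $Z_k'=Z_k$ with probability $\min\{1,Q_k(Z_k)/P_k(Z_k)\}$, and otherwise draw $Z_k'$ from the normalized measure $(Q_k-P_k)^+$. Then $Z_k'$ is $\mathcal G_{k+1}$-measurable and has conditional law $Q_k$ given $\mathcal G_k$. Moreover $P\{Z_k\ne Z_k'\}$ equals the left side of (2.15).

The sequence $(Z_k')$ thus has the same law as $(\pi_k(Y_k'))$. Sampling the marked process from its conditional law given the latter sequence, we may arrange that $\pi_k(Y_k')=Z_k'$ for every $k\ge k_0$.

By the Borel–Cantelli lemma, almost surely for all large $k$ we have $\pi_k(Y_k)=\pi_k(Y_k')$ and $Y_k'\le\log k-1$, and the interval $(k^2,(k+1)^2]$ contains at most one $s_j$. For large $k$, therefore, this interval contains equally many points $s_j$ and points $\log i$ with $L_i>0$, namely none or one. When it contains one of each,

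$$|\log i-s_j|\le2k+1,\qquad\Big|\frac{L_i}{g\log i}-\xi_j\Big|\le k^{-1/2},\qquad\xi_j\le\log k.$$

Since there are infinitely many $s_j$, infinitely many $L_i$ are positive. The matching preserves order, so it is eventually a shift of the index by some $J$. As $k\le\sqrt{s_j}\le k+1$, the last display gives (2.2). ∎

## 3. Applications to the number of visits in the plane

Let $D_N$ be the number of distinct observations visited by time $N$. Let $T_N$ be the number of $n\le N$ at which a visit occurs, that is, at which the estimating equation has no solution. When $T_N>0$, let $\mathbf p_N$ be the decreasing rearrangement of the proportions

$$\#\{n\le N:\theta_n=x_i\}/T_N,\qquad i\ge1.$$

Let $G_\kappa$ have density $t^{\kappa-1}e^{-t}/\Gamma(\kappa)$. The points of a Poisson process of intensity $\kappa t^{-1}e^{-t}dt$ on $(0,\infty)$ have a sum distributed as $G_\kappa$. When ranked and divided by this sum, they are independent of it and have the Poisson–Dirichlet law $PD(\kappa)$; see Kingman [13, Chapter 9].

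**Theorem 3.1.** *Let $m=2$ and assume (C1) and (C2).*

(i) *$D_N/\log_2N\to\kappa$ almost surely, and $(D_N-\kappa\log_2N)/\sqrt{\kappa\log_2N}$ is asymptotically standard normal. For either choice of sign,*

$$\limsup_{N\to\infty}\ \pm\frac{D_N-\kappa\log_2N}{\sqrt{2\kappa\log_2N\,\log_4N}}=1\quad\text{a.s.}$$

(ii) *The pair $(T_N/(g\log N),\mathbf p_N)$ converges in law in $\mathbb R\times\ell^1$. The limit has independent components, distributed as $G_\kappa$ and $PD(\kappa)$.*

(iii) *Almost surely,*

$$\limsup_{N\to\infty}\frac{T_N}{\log N\,\log_3N}=g,\qquad\liminf_{N\to\infty}\frac{\log(T_N/\log N)}{\log_3N}=-\frac1\kappa.$$

*Proof.* Put $s=\log N$, $s^\pm=s\pm s^{2/3}$, and

$$\Pi(s)=\#\{j:s_j\le s\},\qquad W(s)=\sum_{s_j\le s}s_j\xi_j.$$

By Theorem 2.2, the following holds almost surely for all large $N$ and $j$. If $s_j\le s^-$, all visits to the observation matched with $s_j$ occur by time $N$. If $s_j>s^+$, none do. Since $\Pi(s)=O(\log s)$, the errors in the second relation of (2.2), summed over $s_j\le s^+$, are $O(s^{4/5})$. Hence, almost surely,

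$$\Pi(s^-)-O(1)\le D_N\le\Pi(s^+)+O(1), \tag{3.1}$$

$$gW(s^-)-O(s^{4/5})\le T_N\le gW(s^+)+O(s^{4/5}). \tag{3.2}$$

(i) Almost surely $\Gamma_j\sim j$ and $\Gamma_{j+1}-\Gamma_j\ge j^{-2}$ eventually. Since $\log(s^+/s^-)=O(s^{-1/3})$, the interval $(s^-,s^+]$ eventually contains at most one $s_j$. Thus (3.1) gives $D_N=\Pi(\log N)+O(1)$. Now $\Pi(\log N)$ is a unit-rate Poisson counting process at time $\kappa\log_2N$, and (i) follows from the classical limit theorems for that process.

(ii) With probability tending to one, $(s^-,s^+]$ contains no $s_j$. It follows that the $\ell^1$ distance between the ranked visit counts up to time $N$, divided by $gs$, and the ranked numbers $s_j\xi_j/s$ with $s_j\le s$ tends to zero in probability. These numbers form a Poisson process whose intensity at $t>0$ is

$$\int_{1/s}^1\kappa v^{-2}e^{-t/v}\,dv=\kappa t^{-1}(e^{-t}-e^{-st}).$$

Add an independent Poisson process of intensity $\kappa t^{-1}e^{-st}$. The sum $\zeta_s$ of the added points has mean $\kappa/s$, and the superposition has intensity $\kappa t^{-1}e^{-t}$. This proves (ii). It also shows that

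$$W(s)/s+\zeta_s\ \overset{d}{=}\ G_\kappa,\qquad\zeta_s\ge0,\quad E\zeta_s=\kappa/s. \tag{3.3}$$

(iii) Fix $q>1$ and $\delta>0$. By (3.3), the probabilities $P\{W(q^l)>(1+\delta)q^l\log l\}$ are summable in $l$. As $W$ is nondecreasing and $q,\delta$ are arbitrary, $\limsup W(s)/(s\log_2s)\le1$ almost surely. Conversely, $W(s_j)/s_j\ge\xi_j>\log j$ infinitely often, and $\log_2s_j\sim\log j$. So this upper limit equals 1, and (3.2) gives the first assertion.

For the second, (3.3) gives

$$P\{W(2^l)\le2^lu\}\le Cu^\kappa+\kappa2^{-l}/u,$$

which is summable in $l$ when $u=l^{-(1+\delta)/\kappa}$. By monotonicity, $W(s)\ge cs(\log s)^{-(1+\delta)/\kappa}$ eventually. In the other direction, $\Gamma_{j+1}-\Gamma_j>\log j$ for infinitely many $j$. For large such $j$, choose $N$ with $s\sim s_jj^{1/\kappa}/2$. Then $s_j<s^+<s_{j+1}$, and the upper bound already proved gives

$$W(s^+)=W(s_j)\le2s_j\log j\le Cs\,j^{-1/\kappa}\log j.$$

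Here $\log_3N\sim\log j$. Inserting the two estimates in (3.2) completes the proof. ∎

*Remark.* For the spatial median of a circularly symmetric density satisfying (C2), we have $\Sigma=I/2$ and $\Lambda=-\frac12E|x-\theta_0|^{-1}I$. Hence

$$g=1,\qquad\kappa=a=\frac{4\pi f(\theta_0)}{(E|x-\theta_0|^{-1})^2}.$$

A circular normal law gives $\kappa=4/\pi$. The uniform law on a disc gives $\kappa=1$, and Theorem 2.1 then recovers the asymptotic probability $1/n$ of [4]. In that case $T_N/\log N$ is asymptotically standard exponential, and the failures are shared among the observations according to $PD(1)$, the limit law of the relative cycle lengths of a uniform random permutation.

Chaudhuri's geometric quantile [3] of index $u$, $|u|<1$, corresponds to $\rho(x)=|x|+u'x$. Here $K$ is the unit ball centered at $u$, so (C1) holds. Theorems 2.1, 2.2 and 3.1 therefore apply whenever (C2) holds at the population quantile.
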